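# A Tight Comparison-Addition Lower Bound for Boundary Distances in Grid Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an $n\times n$ grid DAG with costs on its arcs, the distances from the top and left sides to the bottom and right sides can all be computed in $O(n^2\lg n)$ time. Aggarwal and Park [AP88] left open whether the logarithmic factor is needed. We show that it is, for every algorithm that handles costs by additions, subtractions, and comparisons. More generally, an $m\times n$ grid with $m\le n$ requires $\Omega(mn\lg m)$ such operations, even if the algorithm is randomized and the costs are integers below $2m^4$. In the same model, this establishes the optimality of known algorithms for dense distance graphs of planar graphs and for all-substrings editing with arbitrary substitution costs. The proof constructs a system of unique shortest paths whose incidence matrix has $\Omega(mn)$ singular values of size at least $m^{1/2-\epsilon}$, for any fixed $\epsilon>0$. We also note that the related cyclic problem of Fuchs, Kedem, and Uselton is strictly easier in this model, as it can be solved in $O(mn\lg\lg m)$ time.

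## 1 Introduction

### 1.1 Motivation

The $m\times n$ *grid DAG* has vertices $v_{u,j}$ for $0\le u\le m$ and $0\le j\le n$. From $v_{u,j}$ there is a vertical arc to $v_{u+1,j}$, a horizontal arc to $v_{u,j+1}$, and a diagonal arc to $v_{u+1,j+1}$, whenever these vertices exist. Each arc has a non-negative cost. We assume $m\le n$ throughout. The *all minimum cost paths problem* asks for the distance from every vertex on the top or left side to every vertex on the bottom or right side. This table, usually called DIST, is a basic tool in string comparison. Its analogue for planar graphs is the dense distance graph [FR06].

When $n$ is much larger than $m$, the size of DIST dominates all other costs. We therefore single out a part of it that has only $O(mn)$ entries. Let $d(p,p')$ be the distance from $v_{0,p}$ to $v_{m,p'}$. The *band table* consists of the $d(p,p')$ with $0\le p'-p\le m$. Any lower bound for the band table also holds for DIST.

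The following example suggests why the table might be hard to compute. Suppose that all vertical arcs cost the same, and that the cost of a diagonal arc depends only on its row, apart from a small perturbation. A path that must move $k$ columns to the right without using horizontal arcs will take its diagonal arcs in the $k$ cheapest rows. The shortest paths are then known in advance, and nothing is left to search for. Yet we must still add up the perturbations along $\Theta(mn)$ paths. If the cheap rows are evenly spread, these paths resemble straight lines of many slopes, and the table resembles a discrete Radon transform of the perturbations. We will show that these sums alone account for the logarithmic factor.

### 1.2 Previous Results

Aggarwal and Park [AP88] and Apostolico et al. [AALM90] compute DIST for a square grid with $O(n^2\lg n)$ operations, by multiplying Monge arrays. Covering a longer grid by overlapping pieces of width $2m$ gives the band table in $O(mn\lg m)$ time. Aggarwal and Park list the gap between $O(mn\lg m)$ and the trivial $\Omega(mn)$ as unresolved [AP88, Section 7], and suggest that array-searching might lower the upper bound.

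The logarithmic factor reappears in Schmidt's algorithm [Sc98] and in the multiple-source shortest path structures for planar graphs of Klein [Kl05] and Das et al. [DKPW22]. It can be removed when the costs are integers bounded by a constant [Sc98, Ti13, EK13]. Eisenstat and Klein [EK13] prove an $\Omega(V\lg V)$ lower bound for multiple-source shortest paths in $V$-vertex planar graphs. That problem concerns paths to all vertices of the graph. We know of no earlier superlinear bound for the boundary distances of a square grid.

Khanipov [Kh18] proves $\Omega(n^2\lg n)$ bounds for certain discrete Radon transforms when subtraction is forbidden, and asks what happens when it is allowed. For shortest paths it must be allowed, since algorithms such as Klein's work with differences of distances. The standard tools for handling subtraction are Morgenstern's determinant bound [Mo73] and Chazelle's spectral form of it [Ch98]. To use them, we need a constant fraction of the singular values of a shortest path system to be polynomially large. The closest result we know is that of Bodwin et al. [BDGHUW24], who use a trace estimate to determine the hereditary discrepancy of planar shortest path systems up to polylogarithmic factors. Here we cannot afford to lose even one logarithmic factor, so we estimate a determinant directly.

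### 1.3 Main Results of this Paper

Section 2 describes the model of computation and a family of grids whose shortest paths are prescribed by a permutation. The paths are digital segments of the kind studied by Christ, Pálvölgyi, and Stojaković [CPS12].

Section 3 contains the main argument. We build the permutation by repeatedly interleaving two halves with a random delay. Each interleaving preserves an indefinite Hermitian form, and this lets us show that a certain determinant grows at every level. Consequently, for each fixed $\epsilon>0$, some permutation gives an incidence matrix with $\Omega(mn)$ singular values of size at least $m^{1/2-\epsilon}$ (Theorem 2). The form is modelled on Squier's invariant form for the Burau representation [Sq84]. The averaging is a discrete relative of arguments of Herman [He83] and Avila and Bochi [AB02] for Lyapunov exponents. We prove what we need directly.

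Section 4 shows that the band table has complexity $\Theta(mn\lg m)$ in the comparison-addition model (Corollary 10). For real costs, $\Omega(mn\lg m)$ additions and subtractions are needed even to decide whether some entry is below a given target, however many comparisons are made (Theorem 11). We also consider exact planar distance oracles in this model that answer each query with a signed sum of distinct stored values. If such an oracle preprocesses $V$-vertex graphs with $o(V\lg V)$ additions, then some answer has $V^{1/2-o(1)}$ terms (Corollary 13). These bounds use no complexity assumptions, but they do not cover unrestricted word-RAM algorithms.

Section 5 treats the cyclic problem of Fuchs, Kedem, and Uselton [FKU77], which motivates the all minimum cost paths problem in [AP88]. Adapting a method of Italiano et al. [INSW11], we solve it in $O(mn\lg\lg m)$ time. Thus the two problems have different complexities in our model.

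## 2 Grids with Prescribed Shortest Paths

### 2.1 Basic Definitions

An algorithm keeps a list of real *values*, initially the arc costs. It may take three kinds of steps.

1. An *addition* appends $\lambda y+\mu y'+c$ to the list. Here $y$ and $y'$ are values, $\lambda,\mu\in[-1,1]$, and $c$ is any constant. In particular, subtractions count as additions.
2. A *test* reveals one bit, namely the truth of an arbitrary predicate of the input.
3. A *special step* appends an arbitrary real function of the input.

The choice of the next step, and finally of the outputs, may depend in any way on $m$, $n$, random bits, and the results of earlier tests. This choice is free of charge. The usual *comparison-addition model* is the case in which additions are plain sums and differences, tests are comparisons of two values, and there are no special steps.

Ordinarily, each output is one of the values. More generally, an output of *weight* at most $q$ is a linear combination of values whose squared coefficients sum to at most $q$. An ordinary output has weight 1.

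We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of a matrix $X$, and $\|X\|=\sigma_1(X)$. We use three standard facts [HJ91, Section 3.3]:

$$\sigma_{j+k-1}(XX')\le\sigma_j(X)\,\sigma_k(X'),\tag{1}$$

$$\sigma_{j+k}(X)\le\sigma_j(X')\quad\text{if }\operatorname{rank}(X-X')\le k,\tag{2}$$

$$|\operatorname{tr}X^k|\le\sum_j\sigma_j(X)^k\quad\text{if }X\text{ is square.}\tag{3}$$

The letter $i$ always denotes $\sqrt{-1}$.

### 2.2 The Construction

Assume $m\ge4$, and let $g$ be the power of two with $m/8<g\le m/4$. Put $n'=n-2g$ and $N=n'g$. Then $n'\ge n/2$ and $mn/16\le N\le mn$. *Layer* $u$ consists of the arcs from row $u$ to row $u+1$.

Given a permutation $\pi$ of $\{0,\ldots,g-1\}$, we assign the ranks $0,\ldots,m-1$ to the layers. For $0\le s<g$, layer $2s$ gets rank $s$ and layer $2s+1$ gets rank $g+\pi(s)$. Each layer $u\ge2g$ gets rank $u$.

Let $U\ge2$ be an integer, and put $\Lambda=mU$ and $\Gamma=m^3U$. Horizontal and vertical arcs cost $\Gamma$. The diagonal arc leaving $v_{u,j}$ costs

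$$\Gamma+\Lambda\cdot\operatorname{rank}(u)+x(u,j).$$

Here $x(u,j)\in[0,U-1]$ for $u<2g$, and $x(u,j)=0$ otherwise. We regard $x$ as a vector with $2gn$ coordinates. All costs lie in $[\Gamma,2\Gamma)$.

**Lemma 1** *For $0\le k\le m$ and $0\le p\le n-k$, the unique shortest path from $v_{0,p}$ to $v_{m,p+k}$ takes a diagonal arc in each layer of rank less than $k$ and a vertical arc in every other layer. This remains true if the arcs are made undirected.*

**Proof** The stated path costs less than $m\Gamma+\Lambda\binom k2+\Lambda\le(m+1)\Gamma$. Every arc costs at least $\Gamma$, so a shortest path has exactly $m$ arcs, each descending one row. Such a path is determined by the set of $k$ layers in which it moves diagonally. Any set other than the stated one has rank sum at least $\binom k2+1$, and so gives a costlier path. ■

For $0\le r,s<g$, let $c(r,s)$ be the number of $s'<s$ with $\pi(s')<r$. Take $k=g+r$ in Lemma 1. For $0\le p<n'$, the distance $d(p,p+g+r)$ is then an integer independent of $x$, plus

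$$(Ax)(p,r)=\sum_{s=0}^{g-1}x\bigl(2s,\;p+s+c(r,s)\bigr)+\sum_{s:\,\pi(s)<r}x\bigl(2s+1,\;p+s+1+c(r,s)\bigr).\tag{4}$$

This defines a 0/1 matrix $A$ with $N$ rows, each containing at most $2g$ ones. It depends on $\pi$ but not on $U$.

**Theorem 2** *For every $\epsilon>0$ there are $\delta>0$ and $m_0$ with the following property. Whenever $n\ge m\ge m_0$, there is a permutation $\pi$ for which at least $\delta mn$ singular values of $A$ are at least $m^{1/2-\epsilon}$.*

The next section proves this theorem.

## 3 Interleaving with Random Delays

The sums in (4) commute with horizontal translation, so we can study one horizontal frequency $\theta$ at a time. Until Subsection 3.4, we fix an integer $M\ge4$ and an angle $\theta$ with $0<\theta\le\pi/M$. (In angles, $\pi$ has its usual meaning.)

### 3.1 Schedules and Signals

For each $h\ge1$, choose a *delay* $\tau_h\in\{0,\ldots,2^{h-1}-1\}$. The *schedule* of level $h$ consists of $b=2^h$ counters $a^h_s:\mathbb Z\to\mathbb Z$, for $0\le s<b$. We set $a^0_0(r)=r$ and

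$$a^h_s(r)=\begin{cases}a^{h-1}_s(\lceil r/2\rceil)&\text{if }s<b/2,\\[2pt] a^{h-1}_{s-b/2}(\lfloor r/2\rfloor+\tau_h)&\text{if }s\ge b/2.\end{cases}$$

The two halves advance alternately, so induction on $h$ gives:

**Observation 3** *When $r$ increases by one, exactly one counter increases by one and the others are unchanged. Hence $\sum_sa^h_s(r)=r+\gamma_h$ for a constant $\gamma_h$. Moreover, $a^h_s(r+b)=a^h_s(r)+1$ for all $s$ and $r$.*

Our permutation will be the order in which the counters of level $\lg g$ advance.

Given an angle $\nu$ and a vector $w\in\mathbb C^b$, define the *signal* of level $h$ by

$$y(r)=\sum_{s=0}^{b-1}w_s\exp\Bigl(i(\nu-s\theta)\,a^h_s(r)+i\theta\sum_{s'<s}a^h_{s'}(r)\Bigr).\tag{5}$$

By Observation 3, $y(r+b)=e^{i\nu}y(r)$. Let $\Phi(b,\nu)$ be the set of the $b$ angles $\phi$, taken modulo $2\pi$, that satisfy $b\phi\equiv\nu\pmod{2\pi}$. Then

$$y(r)=b^{-1/2}\sum_{\phi\in\Phi(b,\nu)}\hat y(\phi)\,e^{i\phi r},$$

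and the map from $(y(0),\ldots,y(b-1))$ to $\hat y$ is unitary.

For $h\ge1$, let $y_L$ be the signal of level $h-1$ given by $\nu$ and the first half of $w$. Let $y_R$ be the one given by $\nu-b\theta/2$ and the second half of $w$. Neither depends on $\tau_h$, and (5) gives

$$y(r)=y_L(\lceil r/2\rceil)+e^{i\theta(\lceil r/2\rceil+\gamma_{h-1})}\,y_R(\lfloor r/2\rfloor+\tau_h).\tag{6}$$

Let $\psi$ range over $\Phi(b/2,\nu)$, with representatives in $[0,2\pi)$. The frequencies of $y_L$ are the angles $\psi$, and those of $y_R$ are the angles $\psi-\theta$. The frequencies of $y$ are the angles $\psi/2$ and $\psi/2+\pi$.

**Lemma 4** *Put $\alpha=\psi/4$ and $\beta=\psi/4-\theta/2$, and let*

$$L=e^{i\alpha}\,\hat y_L(\psi),\qquad R=e^{i(\theta\gamma_{h-1}-\beta)}\,e^{i(\psi-\theta)\tau_h}\,\hat y_R(\psi-\theta).$$

*Then*

$$\hat y(\psi/2)=\sqrt2\,(L\cos\alpha+R\cos\beta),\qquad \hat y(\psi/2+\pi)=-i\sqrt2\,(L\sin\alpha-R\sin\beta).$$

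**Proof** Consider the terms of (6) that come from $\hat y_L(\psi)$ and $\hat y_R(\psi-\theta)$. Apart from a factor $(b/2)^{-1/2}e^{i\psi r/2}$, they contribute $e^{-i\alpha}L+e^{i\beta}R$ when $r$ is even, and $e^{i\alpha}L+e^{-i\beta}R$ when $r$ is odd. Half the sum of these two quantities is $L\cos\alpha+R\cos\beta$, and it belongs to the frequency $\psi/2$. Half their difference is $-i(L\sin\alpha-R\sin\beta)$, and it belongs to the frequency $\psi/2+\pi$. ■

### 3.2 A Conserved Form

Define the $2\pi$-periodic function

$$J(\phi)=\sin\frac\phi2\,\sin\frac{\phi-\theta}2.$$

Call an angle *inner* if it lies in $(0,\theta)$ modulo $2\pi$. These are exactly the angles at which $J$ is negative. Call an index $s$ inner if $\nu-s\theta$ is inner.

We say that $\nu$ is *generic* if $\nu-s\theta\not\equiv0\pmod{2\pi}$ for every integer $s$. This excludes only countably many $\nu$. If $\nu$ is generic, then so is $\nu-b\theta/2$ for $h\ge 1$, and $J$ vanishes at no frequency of $y$, $y_L$, or $y_R$.

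**Lemma 5** *For every $w$,*

$$\sum_{\phi\in\Phi(b,\nu)}J(\phi)\,|\hat y(\phi)|^2=\sum_{s=0}^{b-1}J(\nu-s\theta)\,|w_s|^2.$$

**Proof** For $h=0$ we have $\hat y(\nu)=w_0$. For $h\ge1$, use the notation of Lemma 4. Then

$$J(\psi/2)=\sin\alpha\sin\beta,\qquad J(\psi/2+\pi)=\cos\alpha\cos\beta,$$

$$J(\psi)=\sin2\alpha\,\sin(\alpha+\beta),\qquad J(\psi-\theta)=\sin2\beta\,\sin(\alpha+\beta).\tag{7}$$

The frequencies $\psi/2$ and $\psi/2+\pi$ together contribute

$$2\sin\alpha\sin\beta\,|L\cos\alpha+R\cos\beta|^2+2\cos\alpha\cos\beta\,|L\sin\alpha-R\sin\beta|^2.$$

The cross terms cancel, and what remains is $J(\psi)|L|^2+J(\psi-\theta)|R|^2$. Sum over $\psi$ and apply the induction hypothesis to $y_L$ and $y_R$. ■

From now on, $w$ is supported on the inner indices. Let $P_h(\nu)$ be the matrix that maps the inner coordinates of $w$ to the coefficients $\hat y(\phi)$ at inner frequencies $\phi$. An empty matrix has determinant 1.

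**Corollary 6** *For generic $\nu$, the matrix $P_h(\nu)$ is square and invertible. For $w$ supported on the inner indices,*

$$\sum_{\phi\text{ not inner}}|J(\phi)|\,|\hat y(\phi)|^2\le\sum_{\phi\text{ inner}}|J(\phi)|\,|\hat y(\phi)|^2.\tag{8}$$

**Proof** For $h=0$, the matrix is empty or is the $1\times1$ identity. For $h\ge1$, the inner frequencies of $y$ are the angles $\psi/2$ with $0<\psi<2\theta$. Those with $\psi<\theta$ correspond to the inner frequencies $\psi$ of $y_L$. Those with $\psi>\theta$ correspond to the inner frequencies $\psi-\theta$ of $y_R$. So the matrix is square, by induction.

If $w\ne0$, the right side of Lemma 5 is negative. This gives (8), and it also shows that $P_h(\nu)w\ne0$. ■

### 3.3 Growth of the Determinant

By Lemma 4, each inner coefficient of $y$ is nearly $\sqrt2$ times an inner coefficient from one half, plus an interfering term from the other half. Without the interference, the determinant would gain a factor of nearly $\sqrt2$ per row at every level. Inequality (8) limits the interference, and the random delay removes most of its effect.

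**Proposition 7** *Let $\nu\in[0,2\pi)$ and $\tau_1,\ldots,\tau_h$ be independent and uniformly distributed, and let $b=2^h$. Then*

$$\mathbb E\ln|\det P_h(\nu)|\ \ge\ \frac{b\theta}{2\pi}\Bigl(\frac12-\frac1M\Bigr)\ln b.$$

**Proof** Denote the expectation by $E_h$. It is defined because the determinant is bounded above. Clearly $E_0=0$. Let $h\ge1$, and fix a generic $\nu$ and the delays $\tau_1,\ldots,\tau_{h-1}$. Write $\tau=\tau_h$, $P_L=P_{h-1}(\nu)$, and $P_R=P_{h-1}(\nu-b\theta/2)$.

*Step 1: Factoring the determinant.* Let $\Psi=\Phi(b/2,\nu)\cap(0,2\theta)$. For $\psi\in\Psi$, put $\xi_\psi=|\psi-\theta|$, which lies in $(0,\theta)$. Consider the two numbers

$$|J(\psi)|^{1/2}\,\hat y_L(\psi)\qquad\text{and}\qquad|J(\psi-\theta)|^{1/2}\,\hat y_R(\psi-\theta).$$

Exactly one of them belongs to an inner frequency: the first if $\psi<\theta$, and the second if $\psi>\theta$. Call that one $z_\psi$ and the other $z'_\psi$. Then $z=\Delta(P_L\oplus P_R)w$, where $\Delta$ is the positive diagonal matrix of scale factors.

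By Corollary 6, the coordinates of $z$ with $\psi<\theta$ determine the first half of $w$. They therefore determine the coordinates of $z'$ with $\psi>\theta$, and by (8) this linear map has norm at most 1. The same holds with the two sides exchanged. Hence $z'=Cz$, where $C$ is independent of $\tau$ and $\|C\|\le1$. Also, $C_{\psi\psi'}=0$ whenever $\psi$ and $\psi'$ lie on the same side of $\theta$.

Suppose $\psi<\theta$. Then $\alpha=(\theta-\xi_\psi)/4$ and $|\beta|=(\theta+\xi_\psi)/4$. Factoring the coefficient of $\hat y_L(\psi)$ out of the first formula of Lemma 4 gives

$$\Delta_{\psi\psi}\,\hat y(\psi/2)=\zeta_\psi\sqrt2\cos\frac{\theta-\xi_\psi}4\,\Bigl(z_\psi+t_\psi\,\zeta'_\psi\,e^{-i\xi_\psi\tau}z'_\psi\Bigr).\tag{9}$$

Here $|\zeta_\psi|=|\zeta'_\psi|=1$, the factor $\zeta'_\psi$ is independent of $\tau$, and $t_\psi>0$. By (7),

$$t_\psi^2=\frac{\cos^2\beta}{\cos^2\alpha}\cdot\frac{|J(\psi)|}{|J(\psi-\theta)|}=\frac{\tan\bigl((\theta-\xi_\psi)/4\bigr)}{\tan\bigl((\theta+\xi_\psi)/4\bigr)}.$$

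If $\psi>\theta$, the values of $\alpha$ and $|\beta|$ are exchanged, and we factor out the coefficient of $\hat y_R(\psi-\theta)$ instead. The relative phase $e^{-i(\psi-\theta)\tau}$ again equals $e^{-i\xi_\psi\tau}$. So (9) holds in this case too, with the same final expression for $t_\psi^2$. Since $(\tan t)/t$ increases on $(0,\pi/2)$,

$$t_\psi^2\le\frac{\theta-\xi_\psi}{\theta+\xi_\psi}\le e^{-2\xi_\psi/\theta}<1.\tag{10}$$

Let $W=\operatorname{diag}(t_\psi\zeta'_\psi e^{-i\xi_\psi\tau})\,C$. Taking determinants in (9), and cancelling $\det\Delta$, gives

$$|\det P_h(\nu)|\ \ge\ |\det P_L|\,|\det P_R|\,\bigl(\sqrt2\cos(\theta/4)\bigr)^{|\Psi|}\,|\det(I+W)|.\tag{11}$$

*Step 2: Averaging over the delay.* We have $\|W\|<1$, so the power series for $\ln\det(I+W)$ converges. The block structure of $C$ makes the trace of every odd power of $W$ zero. Therefore

$$\ln|\det(I+W)|=-\sum_{k\ge1}\frac{\operatorname{Re}\operatorname{tr}W^{2k}}{2k}.$$

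Expand $\operatorname{tr}W^{2k}$ as a sum over closed walks in $\Psi$. A walk with a nonzero contribution alternates between points $\psi_1,\ldots,\psi_k$ below $\theta$ and points $\psi'_1,\ldots,\psi'_k$ above $\theta$. Its contribution depends on $\tau$ only through the factor $e^{-i\omega\tau}$, where

$$\omega=\sum_{j=1}^k(\psi'_j-\psi_j).$$

The number $\omega$ is a multiple of $4\pi/b$, and $0<\omega<2k\theta$. If $k\le M$, then $0<\omega<2\pi$, so $e^{-i\omega\tau}$ has mean zero over $\tau=0,\ldots,b/2-1$. Thus the first $M$ terms of the series vanish on average.

For the remaining terms, (1) and (3) give $|\operatorname{tr}W^{2k}|\le\sum_\psi t_\psi^{2k}$. With (10), we obtain

$$\mathbb E_\tau\ln|\det(I+W)|\ \ge\ -\sum_{k>M}\frac1{2k}\sum_{\psi\in\Psi}e^{-2k\xi_\psi/\theta}.\tag{12}$$

*Step 3: Averaging over $\nu$.* For uniform $\nu$ and any non-negative measurable $f$,

$$\mathbb E\sum_{\psi\in\Psi}f(\psi)=\frac b{4\pi}\int_0^{2\theta}f(\psi)\,d\psi.$$

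Hence $\mathbb E|\Psi|=b\theta/2\pi$. Likewise, the expectation of the double sum in (12) is at most

$$\frac b{4\pi}\sum_{k>M}\frac1{2k}\cdot\frac\theta k\ \le\ \frac{b\theta}{2\pi}\cdot\frac1{4M}.$$

We also have $-\ln\cos(\theta/4)\le(\theta/4)^2\le1/(4M)$. Since $\nu-b\theta/2$ is uniform modulo $2\pi$, both $P_L$ and $P_R$ contribute $E_{h-1}$. So (11) yields

$$E_h\ \ge\ 2E_{h-1}+\frac{b\theta}{2\pi}\Bigl(\frac{\ln2}2-\frac1{2M}\Bigr)\ \ge\ 2E_{h-1}+\frac{b\theta}{2\pi}\Bigl(\frac12-\frac1M\Bigr)\ln2.$$

The proposition follows by induction. ■

### 3.4 From Determinants to Singular Values

**Proof of Theorem 2** Fix an integer $M\ge4$ with $2/M<\epsilon$, and let $m$ be large in terms of $M$ and $\epsilon$. Put $h=\lg g$ and $\ell_0=\lfloor n'/2M\rfloor$. We use the angles $\theta_\ell=2\pi\ell/n'$ for $1\le\ell\le\ell_0$, all with the same delays and the same $\nu$. Let $P$ be the direct sum of the resulting matrices $P_h(\nu)$, and let $k$ be its order.

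For the angle $\theta_\ell$, an index $s$ is inner exactly when the interval $(\nu-(s+1)\theta_\ell,\ \nu-s\theta_\ell)$ contains a multiple of $2\pi$. The number of inner indices thus has mean $g\ell/n'$, and for generic $\nu$ it is at least $g\ell/n'-1$. Consequently, for generic $\nu$,

$$k\ \ge\ \ell_0\Bigl(\frac g{4M}-1\Bigr)\ \ge\ \frac N{32M^2}.\tag{13}$$

By Proposition 7, the quantity $\ln|\det P|-k(\frac12-\frac1M)\ln g$ has non-negative expectation. We may therefore fix the delays, and a $\nu$ that is generic for every $\theta_\ell$, so that

$$|\det P|\ge g^{(1/2-1/M)k}.\tag{14}$$

Let $\pi(s)$ be the unique $r\in\{0,\ldots,g-1\}$ with $a^h_s(r+1)>a^h_s(r)$. By Observation 3, this is a permutation. For $0\le r<g$, the difference $a^h_s(r)-a^h_s(0)$ is 1 if $\pi(s)<r$ and 0 otherwise.

We now relate $P$ to $A$. Consider one angle $\theta=\theta_\ell$ and a vector $w$ supported on its inner indices. Let $\tilde w_s$ be the $s$-th term of (5) at $r=0$, so that $|\tilde w_s|=|w_s|$. For $0\le r<g$, equation (5) becomes

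$$y(r)=\sum_s\tilde w_se^{i\theta c(r,s)}+\sum_{s:\,\pi(s)<r}\tilde w_s\bigl(e^{i(\nu-s\theta)}-1\bigr)e^{i\theta c(r,s)}.$$

Define a complex vector $x$ by

$$x(2s,j)=\frac{\tilde w_s\,e^{i\theta(j-s)}}{\sqrt{n'}},\qquad x(2s+1,j)=\frac{\tilde w_s\,(e^{i(\nu-s\theta)}-1)\,e^{i\theta(j-s-1)}}{\sqrt{n'}}.$$

Then (4) gives $(Ax)(p,r)=e^{i\theta p}\,y(r)/\sqrt{n'}$.

Summing these vectors over $\ell$, with a separate $w$ for each $\ell$, defines a linear map $X$ on $\mathbb C^k$. The functions $e^{i\theta_\ell j}/\sqrt{n'}$ are orthonormal on any $n'$ consecutive integers, and $j$ takes $n\le2n'$ values. Hence $\|X\|^2\le2(1+4)=10$. We recover $P$ from $AX$ by unitary Fourier transforms in $p$ and then in $r$, followed by deletion of coordinates. So $\sigma_j(P)\le\sqrt{10}\,\sigma_j(A)$ for all $j$.

Put $\rho_j=\sigma_j(A)/(14M\sqrt g)$ and $\eta=g^{-1/M}/(45M)$. By (14),

$$\rho_1\cdots\rho_k\ge\eta^k.$$

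Let $K=\lfloor k/2\rfloor$, which is at least $k/3$. Counting the ones in $A$ and using (13), we get

$$\sum_j\sigma_j(A)^2\le2gN\le(14M)^2gK.$$

The inequality of arithmetic and geometric means now gives $\rho_1\cdots\rho_K\le1$. It follows that $\rho_{K+1}^{\,k-K}\ge\eta^k$. Since $\eta<1$ and $k-K\ge k/2$, we have $\rho_{K+1}\ge\eta^2$. Thus, for large $m$,

$$\sigma_{K+1}(A)\ \ge\ \frac{g^{1/2-2/M}}{145M}\ \ge\ m^{1/2-\epsilon}.$$

Finally, $K+1\ge k/2\ge mn/(1024M^2)$. ■

## 4 Lower Bounds

### 4.1 Computing the Table

The first part of the following proof is the argument of Morgenstern [Mo73], and the special steps correspond to Chazelle's help gates [Ch98]. A counting argument then accounts for tests and for integer inputs.

**Lemma 8** *Let $A$ be a real matrix with $N$ rows, and let $\kappa$ be a positive integer with*

$$\sigma_{4\kappa}(A)^2>\frac{Nq}\kappa\,5^{S/\kappa}.$$

*Let the coordinates of $x$ be independent and uniform in $\{0,\ldots,U-1\}$. Suppose that the initial values of an algorithm are these coordinates, each shifted by a constant, together with other constants. Fix a vector $d_0$. Then the probability that the algorithm outputs $Ax+d_0$, using at most $S$ additions, $T$ tests, and $\kappa$ special steps, with outputs of weight at most $q$, is at most $2^TU^{-\kappa}$.*

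**Proof** Fix the random bits. The runs that obey the stated limits fall into at most $2^T$ classes, according to their test results. Within a class, the list of values has the form $Bx+B'f(x)+c$. Here $B$, $B'$, and $c$ are fixed, and $f(x)$ is the vector of results of the special steps. The output is a fixed matrix $Q$ times this list.

Initially $G=B^{\mathsf T}B$ is the identity. A special step appends a zero row to $B$. An addition appends a row $e=\lambda e_1+\mu e_2$, where $e_1$ and $e_2$ are existing rows. This multiplies $\det G$ by $1+eG^{-1}e^{\mathsf T}$. Each $e_jG^{-1}e_j^{\mathsf T}$ is a diagonal entry of the orthogonal projection $BG^{-1}B^{\mathsf T}$, and hence is at most 1. By the triangle inequality, the multiplier is at most 5. So at the end,

$$\det(B^{\mathsf T}B)\le5^S,\quad\text{and all singular values of }B\text{ are at least }1.\tag{15}$$

In particular, $\sigma_\kappa(B)^2\le5^{S/\kappa}$. The squared entries of $Q$ sum to at most $Nq$, so $\sigma_\kappa(Q)^2\le Nq/\kappa$. By (1) and the hypothesis, $\sigma_{2\kappa}(QB)<\sigma_{4\kappa}(A)$. By (2), the matrix $A-QB$ then has rank greater than $2\kappa$.

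Let $\Pi$ be the orthogonal projection whose kernel is the column space of $QB'$. This kernel has dimension at most $\kappa$, so $\Pi(A-QB)$ has rank greater than $\kappa$. Every $x$ in the class for which the output is correct satisfies

$$\Pi(A-QB)x=\Pi(Qc-d_0).$$

These equations determine more than $\kappa$ coordinates of $x$ from the others, so they hold with probability at most $U^{-\kappa}$. Sum over the classes, and average over the random bits. ■

**Theorem 9** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $m_0$ with the following property. For all integers $n\ge m\ge m_0$ and $U\ge2$, there is a distribution on $m\times n$ grids with integer costs in $[m^3U,\,2m^3U)$ such that, whenever*

$$q\cdot2^{S/(\delta mn)}\le m^{1-\epsilon},$$

*every algorithm has probability at most $U^{-\delta mn}$ of producing the band table with at most $S$ additions, $\delta mn\lg U$ tests, and $\delta mn$ special steps, and with outputs of weight at most $q$. This holds for both directed and undirected grids.*

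**Proof** Apply Theorem 2 with $\epsilon/4$, obtaining a constant $\delta_1$ and a permutation. Use the grids of Subsection 2.2 with uniformly random integer $x$. Put $\delta=\delta_1/15$ and $\kappa=\lfloor\delta_1mn/4\rfloor$. For large $m$ we have $\kappa\ge3\delta mn$, and so

$$\frac{Nq}\kappa\,5^{S/\kappa}\ \le\ \frac q{3\delta}\,2^{S/(\delta mn)}\ \le\ \frac{m^{1-\epsilon}}{3\delta}\ <\ m^{1-\epsilon/2}\ \le\ \sigma_{4\kappa}(A)^2.$$

The band table contains $Ax+d_0$ for a fixed vector $d_0$. By Lemma 8, the probability of success is at most $U^{\delta mn-\kappa}\le U^{-\delta mn}$. ■

**Corollary 10** *In the comparison-addition model, computing the band table of an $m\times n$ grid DAG takes $\Theta(mn\lg m)$ operations, and the all minimum cost paths problem for an $n\times n$ grid DAG takes $\Theta(n^2\lg n)$ operations. The lower bounds hold for the expected cost of bounded-error randomized algorithms, even on positive integer costs below $2m^4$ (respectively, $2n^4$).*

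**Proof** Take $\epsilon=1/2$, $q=1$, and $U=m$ in Theorem 9. The probability of producing the correct table within $\frac12\delta mn\lg m$ operations is then at most $m^{-\delta mn}$. The upper bounds are those of Subsection 1.2. ■

### 4.2 Checking the Table

The bound does not depend on having to write the distances out. In the *target problem*, we are given the grid and a real target for each entry of the band table. We must decide whether some entry is smaller than its target.

**Theorem 11** *Consider a deterministic algorithm that solves the target problem for all non-negative real costs and all real targets. Suppose that it uses only integer constants, sums, differences, and comparisons. Then it forms $\Omega(mn\lg m)$ sums and differences on some input, however many comparisons it makes.*

**Proof** Use the grid of Subsection 2.2 with $U=2$ and the permutation that Theorem 2 gives for $\epsilon=1/4$. Let the $N$ entries described by (4) have targets $d_0+t$, where $d_0$ is their integer value at $x=0$. Let all other targets be zero. The answer is yes exactly when some coordinate of $t-Ax$ is positive.

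Choose $x$ in $(0,1)^{2gn}$ so that its coordinates and 1 are linearly independent over the rationals. Run the algorithm with $t=Ax$, and let $S$ be the number of sums and differences it forms. It answers no. Each comparison examines the sign of an expression $f\cdot x+f'\cdot t+c$ with integer coefficients. If this expression is zero, then our choice of $x$ forces $f=-A^{\mathsf T}f'$ and $c=0$.

The vectors $f'$ arising from these ties span $\mathbb R^N$. If they did not, we could choose a vector orthogonal to all of them that has a positive coordinate. Adding a small positive multiple of it to $t$ would change the correct answer without changing the result of any comparison.

Choose $N$ ties whose vectors $f'$ form the rows of a nonsingular integer matrix $F$. Append their expressions to the list of values, using $N$ more subtractions. Let $B$ be the coefficient matrix of the list in the variables $(x,t)$. Its rows include those of $F\,[-A\ \ I]$. The Gram determinant of these $N$ rows is at most $\sigma_1(B)^2\cdots\sigma_N(B)^2$. Hence (15), with $S+N$ additions, gives

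$$5^{S+N}\ \ge\ (\det F)^2\det(I+AA^{\mathsf T})\ \ge\ m^{\delta mn/2}.$$

Since $N\le mn$, the theorem follows. ■

### 4.3 Applications

Consider editing a string of length $m$ into each substring, of length at most $m$, of a string of length $n$. If all letters are distinct and the substitution costs are part of the input, then the grids of Subsection 2.2 are instances of this problem. Insertions and deletions cost $\Gamma$, and all costs lie in $[\Gamma,2\Gamma)$, so the costs even obey the triangle inequality. This problem therefore has comparison-addition complexity $\Theta(mn\lg m)$. The argument says nothing about fixed alphabets.

Corollary 10 also shows that the processor-time product $O(n^2\lg n)$ of the parallel algorithms in [AP88, Theorems 43 and 44] is optimal among comparison-addition algorithms.

Many planar graph algorithms divide the graph into pieces and compute the *dense distance graph*, which lists the distances within each piece between its boundary vertices. If an $n\times n$ grid is divided into $b\times b$ squares, Klein's algorithm [Kl05] does this in $O(n^2\lg b)$ time.

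**Corollary 12** *Let $b$ be sufficiently large and divide $n$. Computing the dense distance graph of this division requires $\Omega(n^2\lg b)$ operations in the comparison-addition model, whether the grid is directed or undirected.*

**Proof** Place an independent instance with $U=b$ in each square. The squares share only arcs of cost $\Gamma$. The relevant matrix is a direct sum of $(n/b)^2$ copies of $A$. Repeat the proof of Theorem 9, with $\epsilon=1/2$ and $q=1$, multiplying each of $N$, $\kappa$, $S$, and $T$ by $(n/b)^2$. ■

The weight $q$ in Theorem 9 gives a trade-off for distance oracles.

**Corollary 13** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for large $m$. Consider an exact distance oracle for planar graphs with $V=(m+1)^2$ vertices and non-negative real costs, which need only answer queries between vertices of the outer face. Suppose that it creates its stored values with at most $S$ additions, and that its number of tests is bounded by some function of $V$. If every answer is a $\pm1$ combination of at most $q$ distinct stored values, then*

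$$q\ \ge\ V^{1/2-\epsilon}\,2^{-CS/V}.$$

**Proof** Query all entries of the band table. The answers have weight at most $q$. Choose $U$ so large that the total number of tests is at most $\delta m^2\lg U$. Theorem 9 then forces $q\,2^{S/(\delta m^2)}>m^{1-\epsilon}\ge V^{1/2-\epsilon}$, and we may take $C=4/\delta$. ■

Thus $S=o(V\lg V)$ forces $q\ge V^{1/2-o(1)}$. This is nearly the number of terms needed in the grid DAG with no preprocessing at all. By contrast, after $O(V\lg V)$ preprocessing, the structure of [DKPW22] answers each query with a sum of $O(\lg V)$ stored values.

It remains open whether the band table can be computed in $o(mn\lg m)$ time on a word RAM, or with unrestricted multiplication. Theorem 9 allows only $\delta mn$ arbitrary operations on the costs.

## 5 The Cyclic Problem Revisited

In the *cyclic problem*, we are given a grid DAG with rows $0,\ldots,2m$ and columns $0,\ldots,n$. For each $k=0,\ldots,m$, we want a shortest path $\mathcal P_k$ from $v_{k,0}$ to $v_{k+m,n}$. Surface reconstruction from planar contours and circular string correction reduce to this problem, and the classical algorithms take $O(mn\lg m)$ time [FKU77, KF80, Ma90]. The following algorithm transfers to it the two-phase method that Italiano et al. [INSW11] devised for planar minimum cuts.

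**Proposition 14** *For $4\le m\le n$, the cyclic problem can be solved in $O(mn\lg\lg m)$ time in the comparison-addition model.*

**Proof** Suppose that $k<k'<k''$, and that $\mathcal P_k$ lies on or above $\mathcal P_{k''}$. If a shortest path for $k'$ leaves the region between them, then by planarity it leaves and returns through vertices of the same bounding path. We can replace each such excursion by a piece of that path without increasing the cost. This takes $O(n)$ time in all.

We begin by computing $\mathcal P_0$ and $\mathcal P_m$ by dynamic programming, and uncross them in the same way. We then bisect the range of indices recursively, finding each new path between two known ones.

Let $b=\lceil\lg m\rceil$, and cut the grid along every $b$-th row and column into $O(mn/b^2)$ blocks. Inside each block, add reverse arcs whose cost exceeds the sum of all the original costs. Compute the distances from the top and left sides of the block to its bottom and right sides. This takes $O(b^2\lg b)$ time per block [Kl05], or $O(mn\lg b)$ in all. Each table is finite, and it is a Monge array by planarity. Given distance labels on the top and left sides of a block, we can therefore update the labels on its other two sides in $O(b)$ time [AKMSW87]. Unreached vertices start with a label equal to the cost of a reverse arc.

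In the first phase, we find the $\mathcal P_k$ with $k$ divisible by $b$. To search a region, we propagate labels through the blocks that meet it, taking the columns of blocks from left to right and each column from top to bottom. Every path in the region passes through such blocks in this order, so we obtain the true distance. We then expand the $O(n/b)$ block crossings of an optimal path by dynamic programming, in $O(nb)$ time, and uncross the result.

At one level of the recursion, a block that meets a region but neither of its bounding paths meets no other region. Each bounding path meets $O(n/b)$ blocks. A level with $t$ searches therefore takes $O(mn/b+tnb)$ time. There are $O(\lg m)$ levels and $O(m/b)$ searches in all, so the first phase takes $O(mn)$ time.

In the second phase, we find the remaining paths by ordinary dynamic programming inside the regions. Consecutive known indices now differ by at most $b$, so there are $O(\lg b)$ levels. The regions of one level overlap only along their bounding paths, so each level takes $O(mn)$ time. ■

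By Corollary 12, this algorithm cannot be improved in the comparison-addition model merely by computing the block tables faster. It remains open whether the cyclic problem can be solved in $O(mn)$ time by other means.
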